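# A Short Proof of the Verification Theorem for Hierarchical Artifact Systems, with Three Bounds Revised

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Artifact Systems model workflows in which nested tasks consult a database and maintain sets of tuples. Deutsch, Li and Vianu showed that their HLTL-FO properties are decidable, and stated twelve space bounds for fixed schemas. We give a short proof that works inside one generic database and treats arithmetic by changing a single step.

Under the original hypotheses we obtain all twelve bounds, with one exception. For linearly-cyclic schemas in which a path of foreign keys meets two or more cycles, three bounds come out with a larger exponent. We show that two of these three are false as originally stated, and that the third would imply NP ≠ PSPACE. For systems without artifact relations, the proof gives exponential space over every fixed schema, in place of a tower of exponentials.

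## 1 Introduction

An artifact system describes a workflow through its data. Services, given by pre- and post-conditions, update a record of variables while consulting a read-only database. Verification asks whether a temporal property holds in all runs over all finite databases. The decidability results of [2, 3] concern systems without subtasks. Deutsch, Li and Vianu [1] introduced *Hierarchical Artifact Systems* (HAS), in which tasks call subtasks and keep updatable sets, called artifact relations. Their main result [1, Theorems 22 and 23] bounds the space needed to verify properties in the logic HLTL-FO.

Their algorithm counts stored tuples by type, using Vector Addition Systems with States (VASS). Most of their proof turns a run of the VASS back into a run over a finite database. It chases equalities along entire runs, builds a periodic matching of retrievals to insertions, and merges values according to their life spans. It then glues the databases of different tasks together. Arithmetic requires a hierarchy of cell decompositions and another pass over the construction.

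We keep the idea of counting by type and replace these constructions with three observations.

1. **One database suffices.** We fix an infinite database containing every finite pattern, so no databases have to be built or glued.
2. **Stored tuples can be guessed in advance.** A tuple changes only by having its nulls filled. Once its final value is guessed, consistency reduces to extending one finite tuple to another.
3. **Surplus tuples can be ignored.** A loop that increases counters may forget the increase. A finite pool of tuples therefore supports an infinite run.

Tables 1 and 2 give the resulting deterministic space bounds for a fixed database schema. Here $N$ is the size of the system and property, $h$ is the number of levels of the hierarchy, and $k\text{-exp}$ is a tower of $k$ exponentials. The *cycle depth* $r\ge1$ is the largest number of cycles met by one path of foreign keys.

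**Table 1. Without arithmetic.** The starred entry also fixes the arity of artifact relations, as in [1].

| | Acyclic | Linearly-cyclic | Cyclic |
|---|---|---|---|
| No artifact relations | $N^{O(1)}$ | $N^{O(h^r)}$ | $2^{O(hN)}$ |
| Artifact relations | $\exp(N^{O(1)})$ * | $2\text{-exp}(N^{O(h^r)})$ | $(h+2)\text{-exp}(O(N))$ |

**Table 2. With arithmetic.**

| | Acyclic | Linearly-cyclic | Cyclic |
|---|---|---|---|
| No artifact relations | $2^{O(hN)}$ | $2^{O(hN)}$ | $2^{O(hN)}$ |
| Artifact relations | $2\text{-exp}(N^{O(h)})$ | $2\text{-exp}(N^{O(h^{r+1})})$ | $(h+2)\text{-exp}(O(N))$ |

The nine entries that do not mention $r$ match or improve those of [1]. The other three match when $r=1$. In [1] the values for $r=1$ are claimed for all $r$. We do not prove that claim, and Theorem 8 shows why: it is false for two entries and implies NP ≠ PSPACE for the third.

Sections 2 and 3 recall the model and the logic. Sections 4 and 5 prove Tables 1 and 2. Section 6 states the lower bounds, whose proof is in the appendix and is not needed for the tables. Section 7 discusses related work.

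## 2 Framework

The definitions in this section and the next are those of [1].

Each relation of a *database schema* has a key, some foreign keys, and some real-valued attributes. Keys are called *IDs*. Different relations draw their IDs from disjoint countably infinite domains. A database is a finite instance satisfying the key and foreign key constraints.

The foreign keys form a directed multigraph on the relations. The schema is *acyclic* if this graph has no cycle, and *linearly-cyclic* if each relation lies on at most one simple cycle. *Cyclic* means unrestricted. Paths may repeat vertices, and acyclic schemas have cycle depth $r=0$.

A variable is either *numeric*, ranging over $\mathbb R$, or an *ID variable*, holding `null` or any ID. That ID need not occur in the database. A *condition* is a Boolean combination of equalities, tests for `null`, and database atoms. *With arithmetic*, it may also contain polynomial inequalities with integer coefficients.

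A *HAS* $\Gamma$ is a rooted tree of tasks. A task $T$ has variables, among which are its input variables and a tuple $\bar s$ of ID variables. It also has an artifact relation $S$ of arity $|\bar s|$. A *local run* of $T$ is a finite or infinite sequence of steps of the following kinds.

- **Opening $T$** is the first step. The set $S$ is empty and the non-input variables are `null` or $0$. The input of the root must satisfy a given condition.
- An **internal service** requires a pre-condition of the old valuation and a post-condition of the new one. Only the inputs are preserved. The service may insert the old value of $\bar s$ into $S$. It may then retrieve a tuple, removing it from $S$ and making it the new value of $\bar s$. Which operations it performs is part of its specification.
- **Opening a child** requires a pre-condition, passes designated variables as input, and changes nothing.
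- **Closing a child** copies the returned values into designated non-input variables, except that *non-null ID variables keep their values*.
- **Closing $T$** requires a pre-condition, ends the run, and returns designated variables. The root never closes.

Cutting a run just before each internal service divides it into *segments*. Within a segment, each child is opened at most once, and is closed at most once and only after being opened. A finite run that does not return is *blocking*. Its last segment must leave some child open. All other segments close every child they open.

A *tree of local runs* attaches to each opening of a child a local run of that child on the input passed. This run returns exactly when the parent closes the call, and it supplies the returned values.

We will use two consequences of these rules. A segment has $O(N)$ steps, and within it $\bar s$ changes only by having nulls filled.

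## 3 Hierarchical LTL-FO

A formula of task $T$ is an LTL formula, read on a finite or infinite local run of $T$. Its propositions are:

- names of services;
- conditions on the variables of $T$ and on global variables $\bar z$, which may also use atoms $S(\bar z')$ with $\bar z'\subseteq\bar z$;
- expressions $[\psi]_{T'}$, true at a step that opens the child $T'$ if the attached run satisfies $\psi$.

An *HLTL-FO property* is $\varphi=\forall\bar z\,[\xi]_{\mathrm{root}}$. We write $\Gamma\models\varphi$ if $\xi$ holds at the root of every tree of local runs, for every database and every value of $\bar z$.

An *outcome* $o$ of $T$ says whether a run returns, and gives a truth value to each subformula $[\psi]_T$ of $\varphi$. The standard construction [5] gives an automaton $B_o$ that checks these truth values. It has $2^{O(N)}$ states, with Büchi states for infinite runs and final states for finite ones. Its transitions can be tested in polynomial space.

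We let $B_o$ keep track of the atoms $S(\bar z')$ itself. Such an atom is initially false. It becomes true when $\bar z'$ is inserted and false when $\bar z'$ is retrieved. Both events are visible from the services and the condition $\bar s=\bar z'$, so two extra bits per atom suffice. Hence $B_o$ never reads $S$.

## 4 Verification Without Arithmetic

We first move to a single database and describe local runs as paths in a finite graph. We then define types and count stored tuples by type. Lemmas 1–3 hold with arithmetic as well.

### 4.1 A Generic Database

Add to a nonempty schema a relation $R_0$ that has only a key. Its keys will stand for the IDs absent from the database. A *batch* over an instance is a finite set of rows with new, distinct keys, whose foreign keys reference rows of the batch or of the instance. A *copy* of a batch renames its new keys.

**Lemma 1.** *There is an infinite instance $U$, with keys from a sufficiently large supply, such that:*

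*(a) each ID reaches only finitely many IDs by foreign keys;*

*(b) every batch over $U$ has infinitely many disjoint copies in $U$.*

*Proof.* Let $U_0$ be empty. Obtain $U_{n+1}$ from $U_n$ by adding a fresh copy of every batch over $U_n$, taken up to renaming. Let $U$ be the union. Part (a) follows by induction on $n$. A batch over $U$ is a batch over $U_n$ for all large $n$, which gives (b). ∎

Every tree over a finite database can be renamed into a tree over $U$. Indeed, the database is a batch, and the IDs outside it can be sent injectively to keys of $R_0$. Conversely, a tree over $U$ that contains finitely many IDs can be renamed into a tree over a finite database: keep the rows reachable from these IDs and drop $R_0$. Both renamings extend to the global variables and preserve all conditions.

From now on, runs are over $U$. The *interface* $\bar x$ of a task consists of the global variables, the inputs, and one further variable for each returned value. The *summary* $\mathrm{Sum}_o(\bar a)$ states that some tree is rooted at a run of the task with outcome $o$ and interface values $\bar a$. If $o$ does not return, the returned values in $\bar a$ are ignored.

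### 4.2 Runs as Paths

Fix a task $T$ and an outcome $o$. A *token* is a possible value $\bar t$ of $\bar s$. A *mask* $M$ is a set of positions of $\bar s$. The tuple $\bar t|M$ agrees with $\bar t$ on $M$ and is `null` at the other positions of $\bar s$.

The *control graph* has a node `end` and nodes $(q,\sigma,b)$. Here $q$ is a state of $B_o$, $\sigma$ is an internal service or the opening of $T$, and $b$ is a bit. An edge $e=(c,c',M,M')$ consists of a source $c=(q,\sigma,b)$, a target $c'$ and two masks. There are $2^{O(N)}$ edges.

Let $\bar y$ be $N^{O(1)}$ variables, enough to list the valuations of one segment and the interface values of its calls. The formula $\mathrm{seg}_e(\bar x,\bar t,\bar y)$ states that $\bar y$ lists a segment with the following properties.

1. The first valuation satisfies the post-condition of $\sigma$, or is initial if $\sigma$ opens $T$. The inputs and global variables are those of $\bar x$. The remaining steps obey the rules of Section 2.
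2. Each call satisfies $\mathrm{Sum}_{o'}$ for an outcome $o'$ that returns exactly if the call is closed. The automaton $B_o$ reads the segment, with these outcomes, starting in $q$.
3. If $c'=(q',\sigma',b')$, then $\sigma'$ is internal and its pre-condition holds at the end. All calls are closed and $T$ is not. The automaton reaches $q'$, and $b'$ records whether it met a Büchi state.
4. If $c'=$ `end`, the automaton reaches a final state. The segment either returns the values in $\bar x$ or blocks, as $o$ prescribes.
5. The value of $\bar s$ is $\bar t|M$ at the start and $\bar t|M'$ at the end.

Thus $\mathrm{seg}_e$ is a disjunction over the choices of services, outcomes and automaton transitions, each described by $N^{O(1)}$ bits. Every disjunct is a condition of size $N^{O(1)}$, possibly using the constant $0$, together with at most one summary per child. Put
$$\mathrm{Seg}_e(\bar x,\bar t)=\exists\bar y\ \mathrm{seg}_e(\bar x,\bar t,\bar y).$$

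Taking $e$ with token $\bar t$ first removes $\bar t|M$ from $S$ if $\sigma$ retrieves. It then adds $\bar t|M'$ if $\sigma'$ inserts. We also give `end` a loop that has formula *true* and does nothing to $S$.

An infinite path is *accepting* if it starts at $(q_0,\text{opening of }T,0)$ with $q_0$ initial, and visits accepting nodes infinitely often. The accepting nodes are `end` and, if $o$ does not return, the nodes with $b=1$.

**Lemma 2.** *$\mathrm{Sum}_o(\bar a)$ holds iff there are an accepting path $e_1e_2\dots$ and tokens $\bar t_1,\bar t_2,\dots$ such that every $\mathrm{Seg}_{e_i}(\bar a,\bar t_i)$ holds and, starting from $S=\emptyset$, every retrieval finds its tuple in $S$. Moreover, one can require each retrieval to use the same token and mask as the latest earlier insertion of its tuple.*

*Proof.* Given a path and tokens, concatenate the witnessing segments and attach the trees that witness their summaries. Consecutive segments are related only through the inputs, the conditions of the service between them, and its operations on $S$. All of these have been checked, and $B_o$ accepts the result.

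Conversely, cut a run and an accepting computation of $B_o$ into segments. Link each retrieval to the latest earlier insertion of its tuple. No operation on that tuple lies between the two, so no insertion is linked twice. The links therefore arrange the segments into disjoint chains.

Along a chain, $\bar s$ changes only by having nulls filled, so it has a final value even if the chain is infinite. Use this value as the token of every segment of the chain. As masks, use the non-null positions of $\bar s$ at the two ends of each segment. ∎

### 4.3 Symbolic Representation

An *ID expression* $x_R.f_1\dots f_j$ consists of an ID variable $x$ and a path of foreign keys starting at a relation $R$. It is *defined* if $x$ is a key of $R$, and then denotes the ID reached along the path. Its *sort* is the relation where the path ends. Note that $x$ is `null` iff no $x_R$ is defined.

A *numeric expression* is a numeric variable or a numeric attribute $w.A$ of an ID expression $w$. We give $w.A$ the value $0$ when $w$ is undefined.

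A *vocabulary* $V=(W,P)$ over a tuple of variables has two parts:

- a finite prefix-closed set $W$ of ID expressions, containing every $x_R$;
- a finite set $P$ of integer polynomials in the numeric variables and the attributes of $W$.

The *$V$-type* of a valuation records which expressions of $W$ are defined, which of these are equal, and the signs of the polynomials in $P$. We write $m(V)$ for the number of ID and numeric expressions.

In this section, $P$ always consists of the numeric expressions and their pairwise differences. The signs then describe how the values are ordered relative to each other and to $0$.

**Lemma 3.** *Satisfiability in $U$ of a conjunction of types and conditions is decidable in polynomial space.*

*Proof.* Collect the expressions mentioned, their prefixes, and all expressions with at most one foreign key. Try every assignment of a relation or `null` to each ID variable. Try every equivalence on the defined expressions that respects sorts and in which $w\sim w'$ implies $w.f\sim w'.f$ whenever both are present.

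By Lemma 1(b), each such choice occurs in $U$ with arbitrary numeric attributes: take one row per class, and point unspecified foreign keys at any row of the right relation. What remains is an existential sentence over the reals. Such sentences are decidable in polynomial space [7]. ∎

Let $V=(W,P)$ be a vocabulary over $\bar x\bar y$, and let $m_R$ count the expressions of sort $R$ in $W$. The *projection* of $V$ onto $\bar x$ is the vocabulary $V'=(W',P')$, where

> $W'$ consists of the expressions on $\bar x$ that have at most $m_R$ proper prefixes of sort $R$, for every $R$.

A $V$-type $\kappa$ determines a graph. Its nodes are the equality classes of defined expressions. It has an edge labeled $f$ from $[w]$ to $[w.f]$ whenever $w.f\in W$. A node is *anchored* if it is reachable from the node of a variable of $\bar x$. A non-null ID variable is *loose* if its node is not anchored.

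For each anchored node $v$, fix a shortest path to it from a variable of $\bar x$. This path spells an expression $\mathrm{name}(v)$, which denotes $v$ in every valuation of type $\kappa$. The path repeats no node, so $\mathrm{name}(v)$ and all its one-step extensions belong to $W'$.

**Lemma 4 (Extension).** *Let the $V'$-type $\tau$ and the $V$-type $\kappa$ be jointly satisfiable. For every $\bar a$ of type $\tau$ and every finite set $F$ of IDs, there is $\bar b$ such that $(\bar a,\bar b)$ has type $\kappa$ and all loose variables take values outside $F$.*

*Proof.* Let $(\bar a^*,\bar b^*)$ satisfy both types. Map each anchored node $v$ to the value of $\mathrm{name}(v)$ at $\bar a$. The following facts hold at $\bar a^*$. They involve only expressions of $W'$, so they also hold at $\bar a$.

- The names of distinct nodes are defined and have distinct values.
- An edge $v\xrightarrow{f}v'$ out of an anchored node satisfies $\mathrm{name}(v).f=\mathrm{name}(v')$.
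- Each defined $x_R$ with $x\in\bar x$ equals $\mathrm{name}([x_R])$.

So the map is injective, preserves edges, and agrees with $\bar a$.

Let $\bar u$ list the numeric variables of $\bar x$ and the attributes of anchored nodes. Through the names, these are numeric expressions of $V'$. Let $\bar v$ list the other numeric variables and the attributes of the other nodes. The signs in $\kappa$ form a conjunction $\theta_\kappa(\bar u,\bar v)$. We have:

> $(\ast)$ The signs of $P'$ determine the truth of $\exists\bar v\,\theta_\kappa(\bar u,\bar v)$.

Indeed, two values of $\bar u$ with the same signs are related by an increasing bijection of $\mathbb R$ that fixes $0$. The formula holds at $\bar a^*$, so we can choose a solution $\bar v$ at $\bar a$.

Form a batch with one row for each unanchored node. Its attributes come from $\bar v$ and its foreign keys follow the edges. Unspecified foreign keys point at any row of the right relation. Take a copy of this batch that avoids $F$ and the images of the anchored nodes.

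No edge leads from an anchored node to an unanchored one, so the whole graph is now embedded in $U$. Read $\bar b$ from the embedding and from $\bar v$, leaving null variables null. By induction on length, each defined expression of $W$ denotes the image of its node. Hence $(\bar a,\bar b)$ has type $\kappa$. ∎

In particular, if a formula depends only on the $V$-type, then its existential quantification over $\bar y$ depends only on the $V'$-type.

### 4.4 Symbolic Verification

Working upward from the leaves, we give each task $T$ a vocabulary $V_T$ over its interface. We prove two statements by induction:

- The summaries of $T$ depend only on the $V_T$-type.
- Every true summary of $T$ has a witness containing finitely many IDs.

Assume both for the children of $T$. Let $V_0$, over $\bar x\bar t\bar y$, contain all expressions with at most one foreign key, and a copy of each child's vocabulary on the variables of $\bar y$ that describe its call. Then each $\mathrm{seg}_e$ depends only on the $V_0$-type.

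Let $V_1$ be the projection of $V_0$ onto $\bar x\bar t$. Then each $\mathrm{Seg}_e$ depends only on the $V_1$-type. Let $V_T$ be the projection of $V_1$ onto $\bar x$.

**The counter system.** Fix an outcome $o$ and a $V_T$-type $\tau$. A *kind* is a $V_1$-type that is jointly satisfiable with $\tau$. A *place* is a pair $(\kappa,M)$ of a kind and a mask.

- If some position in $M$ is loose in $\kappa$, the place has its own *counter*.
- Otherwise every component of $\bar t|M$ is null or has a name. The place then denotes a single tuple, determined by the interface values. The type $\tau$ tells which places denote the same tuple, and these places share one *bit*.

A *move* is a pair $(e,\kappa)$ such that $\kappa$ implies $\mathrm{Seg}_e$. Let $M,M'$ be the masks of $e$. If $e$ retrieves, the move first decrements the counter or bit of $(\kappa,M)$, which must be positive. If $e$ inserts, the move then increments the counter of $(\kappa,M')$, or sets its bit to $1$.

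A run of the counter system starts with all counters and bits at zero. It is *accepting* if its edges form an accepting path.

**Theorem 5.** *For every $\bar a$ of type $\tau$, the following are equivalent:*

1. *$\mathrm{Sum}_o(\bar a)$ holds;*
2. *the counter system has an accepting run;*
3. *$\mathrm{Sum}_o(\bar a)$ has a witness containing finitely many IDs.*

*Proof.* Clearly (3) implies (1).

*(1) implies (2).* Take the path and tokens of Lemma 2, and replace each token $\bar t$ by the type of $(\bar a,\bar t)$. Each retrieval is matched with its own earlier insertion at the same place, so no counter becomes negative. Between the two, the tuple is not retrieved. Hence a bit set by the insertion is still set when it is needed.

*(2) implies (3).* By Dickson's lemma, the run visits some accepting node twice with the same bits and with no counter smaller at the second visit. Let $L$ be the number of moves up to the second visit. Repeat the loop between the two visits forever. After each traversal, lower the counters to their values at the first visit. The counters then never sum to more than $L$.

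For each kind $\kappa$, use Lemma 4 to choose $L+1$ tokens $\bar t$ such that $(\bar a,\bar t)$ has type $\kappa$. Choose all tokens one after another. Each time, let $F$ contain the values at $\bar a$ of the ID expressions of $V_T$ and the components of the earlier tokens. In the resulting *pool*, a loose component of a token occurs in no other token and in no tuple denoted by a bit.

We follow the moves while maintaining this invariant:

> If a bit is $1$, its tuple is in $S$. If the counter of $(\kappa,M)$ has value $n$, then $n$ pool tokens of kind $\kappa$ are *parked* there, and $\bar t|M\in S$ for each of them. No token is parked at two places.

If a move $(e,\kappa)$ decrements a counter, unpark a token from that place and use it. Otherwise use any unparked token of kind $\kappa$. One exists because at most $L$ tokens are parked.

By the invariant, any tuple to be retrieved is in $S$. It is either the tuple of the bit just cleared, or it contains a loose component of the token in use. In both cases it differs from every tuple the invariant still requires, so removing it is safe. If the move increments a counter, park the token there. When counters are lowered after a loop, unpark the surplus tokens and leave $S$ unchanged.

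This gives a path and tokens satisfying the condition of Lemma 2. Only finitely many pairs of an edge and a token occur. Fix one witnessing segment for each pair, with subtrees containing finitely many IDs, and reuse it at every occurrence. The resulting tree contains finitely many IDs. ∎

Statement (2) does not mention $\bar a$, so the induction is complete. By Section 4.1,

> $\Gamma\not\models\varphi$ iff $\mathrm{Sum}_o$ is satisfiable for the non-returning outcome $o$ of the root that makes $\xi$ false.

### 4.5 Complexity of Verification

**Theorem 6.** *Fix a database schema and, for the starred entry, the maximum arity of artifact relations. For a HAS $\Gamma$ and an HLTL-FO property $\varphi$ without arithmetic, whether $\Gamma\models\varphi$ is decidable within the space bounds of Table 1.*

*Proof.* Try every type of the root, and evaluate summaries recursively by Theorem 5. To test a move $(e,\kappa)$, enumerate the disjuncts of $\mathrm{seg}_e$ and the $V_0$-types jointly satisfiable with $\kappa$. Make a recursive call for each child's summary. The recursion has depth $h\le N$. By Lemma 3, handling types takes space $(Nm)^{O(1)}$ per level, where $m$ bounds $m(V)$ over all vocabularies used.

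Without artifact relations, it remains to find a reachable accepting cycle in a graph with $2^{O(N)}$ nodes. This takes space $N^{O(1)}$ by Savitch's theorem.

With artifact relations, let $d$ be the number of places. Put the bits into the control state and split each move into its decrement and its increment. This gives a VASS with $2^{O(N+d)}$ states and at most $d$ counters, which we write out. For a VASS with $n$ states, $d$ counters and updates in $\{-1,0,1\}$, whether a given state can be visited infinitely often is decidable in nondeterministic space $2^{O(d\log d)}\log n$ [6]. So deterministic space $\exp((N+d)^{O(1)})$ suffices.

We now bound $m$ and $d$.

**Acyclic schemas.** There are $O(1)$ paths of foreign keys, so $m=N^{O(1)}$. By Lemma 4, all kinds occur over a single $\bar a$, so they agree on the expressions that start in $\bar x$. For fixed arity, only $O(1)$ expressions start in $\bar t$. Each can be placed among the others, by equality or order, in $O(m)$ ways. Hence $d=N^{O(1)}$.

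**Linearly-cyclic schemas.** Each strongly connected component that contains a cycle is a single cycle. Up to $O(1)$ choices, a path is therefore determined by its number of turns around each cycle it meets.

The *rank* of a cycle is the largest number of cycles met by a path ending on it. Ranks lie in $\{1,\dots,r\}$ and increase strictly along a path. Let $\mu_i\ge2$ bound $m_R$ for the relations $R$ on cycles of rank $i$.

An expression of $W'$ makes at most $\mu_j$ turns around a cycle of rank $j$. So after a projection we may take
$$\mu_i'=N^{O(1)}\mu_1\cdots\mu_i,\qquad m(V')\le N^{O(1)}\mu_1\cdots\mu_r .$$
Forming $V_0$ from the children's vocabularies multiplies these quantities by $N^{O(1)}$.

Each of the $3h$ steps thus increases $\log\mu_i$ by at most $O(\log N)+\sum_{j<i}\log\mu_j$. Induction on $i$ gives $\log\mu_i=O(h^i\log N)$. Therefore $m=N^{O(h^r)}$ and $d\le2^Nm^{O(m)}=\exp(N^{O(h^r)})$.

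**Cyclic schemas, with artifact relations.** An expression of $W'$ has at most $m(V)$ foreign keys, so a projection costs one exponential. We save one of the two projections per level by letting tokens carry their segments.

Append to $\bar t$ one copy $\bar y_e$ of $\bar y$ for each edge $e$ of each outcome. Redefine $\mathrm{Seg}_e$ as $\mathrm{seg}_e(\bar x,\bar t,\bar y_e)$. Masks still refer only to the positions of $\bar s$. Lemma 2 remains true, because every token can be extended with one witness for each edge it can take.

Now each $\mathrm{Seg}_e$ depends only on the type in the union $V_1$ of the $2^{O(N)}$ copies of $V_0$. This is all that Theorem 5 needs of $V_1$. If $z\ge2$ bounds the sizes of the children's vocabularies, then the size of $V_T$ and the number $d$ are both at most
$$z'=2^{(2^Nz)^c}\tag{1}$$
for a constant $c$. Under (1), the quantity $4c(2^Nz)^c$ grows by at most one exponentiation per level, and it starts at $2^{O(N)}$. So $m$ and $d$ are at most $(h+1)\text{-exp}(O(N))$, and the space is $(h+2)\text{-exp}(O(N))$.

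**Any schema, without artifact relations.** Here Lemma 2 says that
$$\mathrm{Sum}_o(\bar x)\iff\bigvee_\lambda\ \bigwedge_{e\in\lambda}\exists\bar y\ \mathrm{seg}_e(\bar x,\bar y),$$
where $\lambda$ ranges over the accepting lassos (a path followed by a cycle) with $2^{O(N)}$ edges. Choose a lasso for the root and a disjunct for each of its edges. Do the same recursively for the summaries that appear.

The result is an existentially quantified conjunction of conditions, of size $2^{O(hN)}$. Trying all choices and applying Lemma 3 takes space $2^{O(hN)}$. ∎

## 5 Verification with Arithmetic

The correctness proof used the special form of $P$ only to evaluate conditions and to justify $(\ast)$. We now allow arbitrary polynomials. Let $p(V)\ge m(V)+2$ bound their number, their degrees, and the bit lengths of their coefficients.

We need two facts about such a family of polynomials in at most $m$ variables.

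- It realizes at most $p^{O(m)}$ sign vectors [9].
- If $\theta(\bar u,\bar v)$ is a conjunction of sign conditions on the family, a quantifier-free equivalent of $\exists\bar v\,\theta$ is computable in time $p^{m^{O(1)}}$. The same bound holds for the number, degrees and bit lengths of its polynomials [8].

**Theorem 7.** *Fix a database schema. For a HAS $\Gamma$ and an HLTL-FO property $\varphi$ with arithmetic, whether $\Gamma\models\varphi$ is decidable within the space bounds of Table 2.*

*Proof.* The last case of Theorem 6 applies unchanged and gives the first row.

For the second row, let $V_0$ also contain the polynomials of the conditions in the formulas $\mathrm{seg}_e$. In a projection, let $P'$ consist of the polynomials obtained by eliminating the quantifiers from $\exists\bar v\,\theta_\kappa$, for all $V$-types $\kappa$. Then $(\ast)$ holds by construction. Lemma 4, Theorem 5 and the algorithm therefore apply as they stand.

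A vocabulary has at most $p^{O(m)}$ types. So a projection satisfies $p'\le p^{m^{O(1)}}$, types can be handled in space $p^{m^{O(1)}}$, and $d\le2^Np^{O(m)}$. The sets $W$ do not depend on the polynomials, so the bounds on $m$ are unchanged.

For acyclic and linearly-cyclic schemas, $m=N^{O(h^r)}$. Each level multiplies $\log p$ by at most $(Nm)^{O(1)}$. Hence $p$ and $d$ are at most $\exp(N^{O(h^{r+1})})$, and the space is $2\text{-exp}(N^{O(h^{r+1})})$. The acyclic entry is the case $r=0$.

For cyclic schemas, let tokens carry their segments and measure vocabularies by $p$. Recurrence (1) still holds, and gives $(h+2)\text{-exp}(O(N))$. ∎

## 6 Limits for Linearly-Cyclic Schemas

Appendix C.3 of [1] bounds the navigation depth for linearly-cyclic schemas by a recurrence of the form $\delta\mapsto1+k(a\delta)^j$, where $j$ is the number of relations. It takes the solution to have an exponent linear in $h$. Iterating that recurrence in fact gives an exponent of order $j^h$. The next theorem shows that the discrepancy cannot be removed by a better analysis.

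**Theorem 8.** *Let $r\ge1$. Put $\rho=r$ without arithmetic and $\rho=r+1$ with arithmetic. There is a linearly-cyclic schema of cycle depth $r$ over which the following hold.*

*(a) With artifact relations of arity 4, verification is not decidable in space $2\text{-exp}(N^{o(h^\rho)})$.*

*(b) Without artifact relations or arithmetic, decidability in space $N^{o(h^r)}$ implies NP ≠ PSPACE.*

Take $r=2$. Part (a) refutes the entries $2\text{-exp}(N^{ch})$ and $2\text{-exp}(N^{ch^2})$ of [1], and part (b) applies to its entry $N^{ch}$. Part (a) also shows that the exponents $h^r$ and $h^{r+1}$ in our two entries with artifact relations are optimal up to constant factors.

## 7 Related Work

The closest work is [1]. We take from it the task summaries, navigation expressions, counters indexed by types, special handling of tuples determined by the input, and use of real quantifier elimination. The chains in Lemma 2 correspond to its life cycles. Our comparisons refer to the arXiv text and have not been checked against the journal version. The verifier of [4] applies the same theory to a variant of HAS with acyclic schemas and no arithmetic.

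Amalgamation of databases was used for verification by Bojańczyk, Segoufin and Toruńczyk [10]. Gulwani and Musuvathi [11] introduced covers, which eliminate existential variables in the presence of uninterpreted functions. Calvanese et al. related covers to model completions of database schemas [12] and studied their combination with arithmetic [13]. These methods have been applied to safety with updatable relations [14] and to LTL on finite traces [15].

Our instance $U$ is a standard existentially closed structure. Lemma 4 is a version of this kind of quantifier elimination, with size bounds and a freshness guarantee. Guessing the final value of a tuple is a use of prophecy variables [16]. The construction in the appendix follows the yardstick method of Stockmeyer and Lipton, which builds long counters from short ones.

## 8 Conclusion

Over a generic database, the reduction from HAS to counter systems needs one extension lemma for finite tuples and a finite pool of tokens. Arithmetic changes only the polynomials kept by a projection. For fixed schemas, this recovers or improves the bounds of [1], except for three entries at cycle depth two or more, where Theorem 8 explains the difference. We leave open whether verification is elementary for cyclic schemas with artifact relations.

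## Appendix: Proof of Theorem 8

By Theorem 5, we may reason over $U$. Fix an integer $k$, and let $n$ be the length of the input to a reduction. We first build a system of depth $O(k)$ and size $O(n^2)$ that can read any of $n^{k^\rho}$ bits attached to an ID. The constant in the size depends on $k$, but the constant in the depth does not.

### A.1 Reading Long Words

**The schema.** Take relations $R_1,\dots,R_r$, each with a foreign key $f$ to itself. For $j<r$, the relation $R_j$ has a foreign key $g$ to $R_{j+1}$. The relation $R_r$ has numeric attributes $g$ and $g'$. Let $X_j$ be the set of keys of $R_j$ in $U$. With arithmetic, also let $X_{r+1}=\mathbb R$, where $f(v)=2v$ for $v<1/2$ and $f(v)=2v-1$ otherwise.

Each $u\in X_r$ has a binary *word*. Without arithmetic, its $i$-th bit tells whether $g=g'$ in the row of $f^i(u)$. With arithmetic, it tells whether $f^i(u.g)\ge1/2$. By Lemma 1, every finite word is a prefix of the word of infinitely many keys.

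**Programming with tasks.** We represent an integer by $O(\log n)$ ID variables, each null or not. Conditions can perform arithmetic on such integers, using further variables for the gates of a circuit.

A task and a formula *compute* the predicate that holds of the inputs on which the task has a returning run satisfying the formula. If $Q_1,\dots,Q_j$ are computed within depth $h$ and $\alpha$ is a condition, then
$$\forall l<B\ \exists\bar y\ (\alpha\wedge Q_1\wedge\dots\wedge Q_j)\tag{2}$$
is computed within depth $h+1$.

To see this, use one internal service with post-condition $\alpha$ and one child for each $Q_i$. Pass copies of any repeated arguments. The LTL formula requires the service to be applied for $l=0,\dots,B-1$ in turn, after which the task closes. It requires each application to be followed by a returning call to every child, satisfying that child's formula. Taking $B=1$ gives plain existential quantification.

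**From arrays to walks.** An *array of length $B$ over $X$* is a computed predicate $\mathrm{Cell}(\bar x,l,u)$ with two properties. For given $\bar x$ and $l$, it holds of at most one $u$. Every sequence $u_0,\dots,u_B$ in $X$ is the sequence of cells of some $\bar x$. A tuple of $n+1$ variables gives an array of length $n$ over $X_1$.

Given an array, let $\mathrm{Walk}_a(y,z,i)$ mean that $y\in X$, $i\le B^a$ and $z=f^i(y)$. The predicate $\mathrm{Walk}_0$ is an existentially quantified condition. Since $\sum_{l<B}\lfloor(i+l)/B\rfloor=i$, the predicate $\mathrm{Walk}_{a+1}(y,z,i)$ is equivalent to
$$\begin{aligned}\exists\bar x\ \forall l<B\ \exists u,v\ \big[\,&\mathrm{Cell}(\bar x,l,u)\wedge\mathrm{Cell}(\bar x,l+1,v)\wedge(l=0\to u=y)\\&\wedge(l=B-1\to v=z)\wedge\mathrm{Walk}_a(u,v,\lfloor(i+l)/B\rfloor)\,\big].\end{aligned}$$
By (2), $\mathrm{Walk}_k$ needs $O(k)$ additional levels.

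**From walks to arrays.** If $X=X_j$ with $j<\rho$, then
$$\exists z\,(\mathrm{Walk}_k(x,z,l)\wedge u=z.g)$$
is an array of length $B^k$ over $X_{j+1}$. Every sequence occurs, because a chain of rows with prescribed values of $g$ is a batch.

After $\rho$ rounds we can walk up to $n^{k^\rho}$ steps in $X_\rho$. We can therefore compute the predicate "bit $i$ of the word of $u$ is $\beta$" for $i\le n^{k^\rho}$. The depth is $O(k)$, the number of tasks is independent of $n$, and the total size is $O(n^2)$.

### A.2 Proof of Part (b)

A language in $\mathrm{NTIME}(n^b)$ has one-tape computation tableaux of $O(n^{4b})$ bits. Take the least $k$ with $k^r\ge5b$. The statement "the word of some $u$ begins with an accepting tableau" quantifies over $u$, and then checks every window by reading $O(1)$ bits. It is computed by two applications of (2). Let the root call this task and then idle, and let the property deny that the call succeeds.

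A space bound $N^{o(h^r)}$ would thus give $\mathrm{NTIME}(n^b)\subseteq\mathrm{DSPACE}(n^{o(b)})$ as $b\to\infty$.

Suppose also that NP = PSPACE. Then acceptance by a given machine within space given in unary is in NP. Hence $\mathrm{DSPACE}(n^b)\subseteq\mathrm{NTIME}(n^{O(b)})$. Together, the two inclusions contradict the space hierarchy theorem. ∎

### A.3 Proof of Part (a)

A *bag machine* is a nondeterministic Turing machine with a multiset of words. It can add the word written in a designated field of its tape, or remove that word if it is present.

Coverability is 2EXPSPACE-hard for Petri nets whose places are the words of a length given in unary and whose transitions are recognized by finite transducers [17]. A bag machine solves this problem in polynomial space by guessing and firing transitions. So every language in 2EXPSPACE has a polynomial-space bag machine.

Apply this to acceptance by a given machine within space $2\text{-exp}(s)$, with $s$ in unary. It follows that every language in $\mathrm{DSPACE}(2\text{-exp}(n^b))$ has a bag machine using space $n^{O(b)}$. Choose $k$ with $k^\rho=\Theta(b)$ so that its tape configurations fit into $n^{k^\rho}$ bits.

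The root task simulates this machine. Its artifact relation holds tuples consisting of a key $u\in X_r$ and three flags, each null or not. The flags form a *tag*. Tags $001$ and $011$ mark the configurations at even and odd times. Tags $000$, $100$ and $110$ mark a word as *new*, *stored* and *taken*.

The root's LTL formula enforces a program with $O(\log n)$ bits of control, by relating the control variables of consecutive segments. Each segment creates or retrieves a tuple with a prescribed tag. It may read one bit of that tuple's word. It may raise a flag by calling a child that returns a non-null ID. The tuple is then inserted or dropped.

The program keeps at most one tuple of each tag other than *stored*. Repeated reads under such a tag therefore address the same word. The program creates and checks the initial configuration, and then proceeds as follows.

- To make a step, it creates the next configuration, compares it with the current one window by window, and drops the current one.
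- To add a word, it creates a *new* tuple, compares it with the designated field, and marks it *stored*.
- To remove a word, it marks some *stored* tuple *taken*, compares it with the field, and drops it.

A collision in the artifact relation can only lose a stored word, which cannot cause a false acceptance. Collisions can also be avoided, since each word has infinitely many keys. Hence the program can reach acceptance iff the machine accepts. Let the property state that no run follows the program and reaches acceptance.

The system has depth $O(k)$ and size $O(n^2)$. A space bound $2\text{-exp}(N^{o(h^\rho)})$ would therefore give
$$\mathrm{DSPACE}(2\text{-exp}(n^b))\subseteq\mathrm{DSPACE}(2\text{-exp}(n^{o(b)})),$$
which contradicts the space hierarchy theorem for large $b$. ∎
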